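\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{remark}{Remark}

\newcommand{\gt}{x_{\mathrm{gt}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}

\title{Limits of dimension-free estimates for the iterated graph Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when regularization with an image-dependent graph Laplacian is stable uniformly in the number $N$ of pixels and in the reference image. The graph is periodic and its parameters are fixed. Consider the quadratic penalty and discretizations of a bounded convolution of infinite rank that does not annihilate constants, and let $\beta$ be the squared modulus of its symbol. We prove that uniform stability holds if and only if, for some $C$, $\beta(\xi)/|\xi|\le C\beta(\eta)/|\eta|$ whenever $|\xi|\ge C|\eta|>0$. Gaussian blur satisfies this condition, while motion and out-of-focus blurs of fixed physical size do not. For tomography with a fixed finite set of directions that includes the pixel columns, and every exponent $q\in[1,2]$, we construct grayscale images whose reconstruction at a fixed small regularization parameter has norm of order $N$. This is the largest possible order, and it occurs with exact data and the graph of the ground truth. For $q=2$ and a periodic tomography model, it is attained after any prescribed number of graph updates.
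\end{abstract}

\section{Introduction}

Linear image restoration seeks an unknown image $\gt$ with $N$ pixels from the model
\begin{equation}\tag{ME}
Kx=y^\delta,\qquad \norm{y^\delta-K\gt}_Y\le\delta,
\end{equation}
where $K$ maps images into a Hilbert space $Y$. Graph Laplacian regularization builds a weighted graph from a reference image $z$, with Laplacian $\Delta_z$, and selects an element of
\begin{equation}\label{eq:step}
T^q_{\alpha,z}(y^\delta):=\operatorname*{argmin}_x\Bigl\{\tfrac12\norm{Kx-y^\delta}_Y^2+\tfrac\alpha q\norm{\Delta_zx}_q^q\Bigr\},\qquad q\in[1,2].
\end{equation}
This step was analyzed in \cite{BEA}. Updating nonlocal weights during a reconstruction goes back at least to \cite{PBC}, the iteration of \eqref{eq:step} was proposed in \cite{BBWL}, and Landweber-type variants are studied in \cite{BMG,BG}. The convergence theorems of \cite{BEA,BMG,BG} concern a fixed discretization.

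Aleotti, Bianchi, Bo\ss mann, Donatelli and Maurino \cite{ABBDM} analyze three iterations. The \emph{standard scheme} is $x_j\in T^q_{\alpha_j,x_{j-1}}(y^\delta)$. The \emph{error-equation scheme} is
\begin{equation}\label{eq:err}
h_{j+1}\in T^q_{\alpha_{j+1},h_j}(y^\delta-Kx_j),\qquad x_{j+1}=x_j+h_{j+1}.
\end{equation}
The \emph{mixed scheme} switches from the first to the second after a fixed number of steps. A central feature of their theory is that the bounds on the reconstructions depend neither on $N$ nor on $z$. These bounds come from the uniform joint coercivity assumption
\begin{equation}\label{eq:JC}\tag{JC}
\norm u_2\le C_J\bigl(\norm{Ku}_Y+\norm{\Delta_zu}_q\bigr)\qquad\text{for all }N,\ u,\ z.
\end{equation}
It is verified in \cite[Appendix A]{ABBDM} for blurs whose width is fixed in pixels, with $q=2$, and for stable discretizations of full-angle computed tomography (CT) in a filtered data norm. The sparse-angle case, used in the experiments there, is left open.

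Condition \eqref{eq:JC} excludes every ill-posed convolution whose kernel has a fixed physical size (Remark~\ref{rem:JC}). This leaves the question of whether the dimension-free \emph{conclusions} survive without it. We give three answers, all for the periodic graph.

The first is a characterization (Theorem~\ref{thm:char}). Let $q=2$, and let $K^*K$ discretize a bounded Fourier multiplier $\beta$ with infinite support and $\beta(0)>0$. The step \eqref{eq:step} is stable uniformly in $N$, $\alpha$ and $z$ if and only if there is $C_0\ge1$ such that
\begin{equation}\label{eq:M}\tag{M}
\frac{\beta(\xi)}{|\xi|}\le C_0\frac{\beta(\eta)}{|\eta|}\qquad\text{whenever }|\xi|\ge C_0|\eta|>0.
\end{equation}
The same condition is equivalent to convergence, uniform in $z$, as the pixel size and the noise level tend to zero independently. So the theory extends to Gaussian blur of fixed physical size, but not to motion or out-of-focus blur. The obstruction comes from adapting the graph: for constant $z$, the map $\gt\mapsto T^2_{\alpha,z}(K\gt)$ is a multiplier with values in $[0,1]$.

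The second answer concerns sparse-angle CT and all $q\in[1,2]$ (Theorem~\ref{thm:ghost} and Proposition~\ref{prop:radon}). For a fixed finite set of directions that includes the pixel columns, the best constant in \eqref{eq:JC} at level $N$ has order $N$. The method itself loses this whole factor. There is a grayscale image whose reconstruction from exact data, with $z=\gt$ and a fixed small $\alpha$, has norm of order $N$. The image consists of fine stripes on a smooth background that is almost invisible to $K$. The background perturbs the weights by $O(N^{-1/2})$, and a very large multiple of it then cancels part of the penalty on the stripes.

The third answer is that iterating does not improve the worst case (Theorem~\ref{thm:iter}). For $q=2$, small parameters and a periodic CT model, the standard scheme started at the ground truth can reach order $N$ at any prescribed step. No subsequent number of error-equation steps removes the error.

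The classical results closest to the positive part of Theorem~\ref{thm:char} concern oversmoothing penalties \cite{Nat,HM,HP,MH}. They assume a two-sided link between $K$ and a scale of spaces associated with the penalty. Here the penalty has rough coefficients, no such link is assumed, and the condition on $K$ is also necessary. We borrow an energy-minimizing lifting from numerical homogenization \cite{MP,Owh} and the use of bounded test functions from elliptic equations with $L^1$ data \cite{BoGa}. The counterexamples are suggested by the correctors of periodic homogenization \cite{BLP}. Smooth functions that are invisible from finitely many directions, called ghosts, are classical \cite{SSW}.

Section~\ref{sec:graph} fixes the graph and proves the general upper bound of order $N$. Section~\ref{sec:char} proves the characterization. Section~\ref{sec:ghost} treats one step with the exact graph, and Section~\ref{sec:iter} treats the three schemes. Appendix~\ref{app} checks the hypothesis of Section~\ref{sec:ghost} for the Radon transform.

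\section{Periodic graph setting and graph estimates}\label{sec:graph}

Fix a radius $R\in\mathbb N$, a bandwidth $\sigma>0$ and a contrast cap $B_{\rm c}>0$. For even $n>2R$, let $P=(\Z/n\Z)^2$, $N=n^2$ and $X=\R^P$. An image is \emph{grayscale} if its values lie in $[0,1]$. Norms and inner products are normalized:
\[
\norm u_q^q=\frac1N\sum_{i\in P}|u(i)|^q,\qquad \ip uw=\frac1N\sum_{i\in P}u(i)\overline{w(i)}.
\]
Linear operators are extended to complex images when convenient. Put
\[
E=\{e\in\Z^2:0<|e_1|+|e_2|\le R\},\qquad D_eu=u(\cdot+e)-u,\qquad g(t)=\exp\bigl(-\min\{|t|,B_{\rm c}\}^2/\sigma^2\bigr).
\]
The graph Laplacian of \cite{ABBDM}, with the periodic convention of their Appendix A.1, is
\begin{equation}\label{eq:lap}
\Delta_zu=-\sum_{e\in E}g(D_ez)\,D_eu=\frac12\sum_{e\in E}D_e^*\bigl(g(D_ez)\,D_eu\bigr).
\end{equation}
Its weights lie in $[\omega_*,1]$, where $\omega_*=g(B_{\rm c})$. All our examples use the amplitude $a:=\frac18\min\{1,B_{\rm c},\sigma\}$.

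The letters $c,C$ denote positive constants that may change from line to line. They, and the constants implicit in $O(\cdot)$ and $\asymp$, may depend on $R,\sigma,B_{\rm c}$ and on the constants in the stated assumptions. They never depend on $N$, $\alpha$, $z$ or the iteration index.

Let $\Theta=(2\pi/n)\Z^2\cap(-\pi,\pi]^2$, $\phi_\theta(i)=\exp(\ii\theta\cdot i)$ and $\hat u(\theta)=\ip u{\phi_\theta}$. Let $\Lambda$ be the Fourier multiplier with symbol $|\theta|$. By \eqref{eq:lap},
\begin{equation}\label{eq:form}
\norm{\Delta_z^{1/2}u}_2\asymp\norm{\Lambda u}_2,\qquad \norm{\Delta_zu}_q\le C\norm u_q .
\end{equation}

\begin{lemma}\label{lem:poinc}
If $u\in X$ has mean zero, then $\norm u_2\le CN\norm{\Delta_zu}_1$ for every $z\in X$.
\end{lemma}

\begin{proof}
Normalize $\norm u_2=1$. Write $D_1,D_2$ for the unit differences along the axes, and set $d=\norm{D_1u}_1+\norm{D_2u}_1$. Averaging $u-u(\cdot+k)$ over $k\in P$ gives $\norm u_1\le nd$. On each grid line parallel to axis $l$, the function $|u|$ is at most its mean on the line plus the sum of $|D_lu|$ along the line. Multiplying the bounds for $l=1,2$ and averaging over $P$ gives
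\[
1\le(\norm u_1+nd)^2\le4Nd^2.
\]
Next, $(s-t)(\arctan s-\arctan t)\ge(s-t)^2/(1+s^2+t^2)$. Hence \eqref{eq:lap} and Cauchy--Schwarz yield
\[
\frac\pi2\norm{\Delta_zu}_1\ge\ip{\Delta_zu}{\arctan u}\ge\frac{\omega_*}3\sum_{l=1}^2\norm{D_lu}_1^2\ge\frac{\omega_*}6d^2\ge\frac{\omega_*}{24N}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper}
Assume that $\norm{Ku}_Y\le H\norm u_2$ for all $u$ and that $\norm{K\one}_Y\ge1/H$. Then, for $q\in[1,2]$ and $u,z\in X$,
\begin{equation}\label{eq:upper}
\norm u_2\le C\bigl(\norm{Ku}_Y+N\norm{\Delta_zu}_q\bigr).
\end{equation}
If $\gt$ is grayscale and $\delta^2\le\alpha\le1$, then every $x\in T^q_{\alpha,z}(y^\delta)$ satisfies $\norm x_2\le CN$.
\end{proposition}

\begin{proof}
The mean $m$ of $u$ satisfies $|m|/H\le\norm{Ku}_Y+H\norm{u-m\one}_2$, so Lemma~\ref{lem:poinc} gives \eqref{eq:upper}. In particular, minimizers exist. Comparing $x$ with $\gt$ in \eqref{eq:step} gives $\norm{Kx}_Y+\norm{\Delta_zx}_q\le C$, and we apply \eqref{eq:upper} to $x$.
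\end{proof}

\section{Single iteration step for convolution operators}\label{sec:char}

In this section $q=2$, and $K^*K$ is a Fourier multiplier with symbol $b=b_N\ge0$, where $b(0)>0$. Then
\[
T^2_{\alpha,z}=SK^*,\qquad S:=(K^*K+\alpha\Delta_z^2)^{-1}.
\]
Both $K^*K$ and $\Delta_z$ preserve the constants and the images of mean zero, and $SK^*K\one=\one$.

\begin{definition}\label{def:disc}
Let $\beta\colon\Z^2\to[0,\infty)$ be bounded and even, with infinite support and $\beta(0)>0$. The family $(K_N)$ \emph{discretizes} $\beta$ if there is $L\ge3$ such that, for every $N$,
\[
b_N(2\pi\xi/n)\le L\beta(\xi)\quad\text{if }2\pi\xi/n\in\Theta,\qquad
b_N(2\pi\xi/n)\ge\beta(\xi)/L\quad\text{if }|\xi|\le n/L.
\]
\end{definition}

For example, the Fourier truncations of a convolution on the unit torus with symbol $k$ discretize $\beta=|k|^2$. For $f\in L^2([0,1]^2)$, let $f_N\in X$ be the image of its pixel averages.

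\begin{theorem}\label{thm:char}
Let $(K_N)$ discretize $\beta$. The following are equivalent.
\begin{enumerate}[(a)]
\item Condition \eqref{eq:M} holds on $\Z^2$ for some $C_0\ge1$.
\item The norms $\norm{T^2_{\alpha,z}(K\gt)}_2$ are bounded uniformly over all $N$, all $\alpha>0$, and all grayscale $\gt$ and $z$.
\item For every $f\in L^2([0,1]^2)$, with the scaling $\alpha=N^2\tau$,
\[
\sup\bigl\{\norm{T^2_{\alpha,z}(y^\delta)-f_N}_2:\ z\in X,\ \norm{y^\delta-Kf_N}_Y\le\delta\bigr\}\to0
\quad\text{as }(1/N,\ \tau,\ \delta^2/\tau)\to0.
\]
\end{enumerate}
\end{theorem}

Since (c) is uniform in $z$, it covers the standard scheme with any initialization, parameters $\alpha_j=N^2\tau_j$, and a stopping index $j(\delta)\ge1$ satisfying $\tau_{j(\delta)}\to0$ and $\delta^2/\tau_{j(\delta)}\to0$. We prove the theorem after two estimates at a fixed level $N$.

\subsection{A dimension-free error estimate}

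For $\alpha>0$, define a cutoff frequency $\lambda$ and a noise scale $\mu$ by
\begin{equation}\label{eq:lambda}
\lambda:=\min_{\theta\in\Theta\setminus\{0\}}\max\Bigl\{|\theta|,\Bigl(\frac{b(\theta)}{\alpha|\theta|}\Bigr)^{1/3}\Bigr\},\qquad
\mu:=\min\Bigl\{\alpha\lambda^4,\ \min_{|\theta|<\lambda}b(\theta)\Bigr\}.
\end{equation}

\begin{proposition}\label{prop:suff}
Assume that $b$ satisfies \eqref{eq:M} on $\Theta$ with constant $C_0$. Then, for all $\gt,z\in X$ and $\alpha>0$,
\[
\norm{T^2_{\alpha,z}(y^\delta)-\gt}_2\le C\bigl(\norm{\min\{1,\Lambda/\lambda\}\gt}_2+\delta/\sqrt\mu\bigr).
\]
\end{proposition}

\begin{proof}
The definition of $\lambda$ gives
\begin{equation}\label{eq:low}
b(\theta)\ge\alpha\lambda^3|\theta|\qquad\text{for }0<|\theta|<\lambda.
\end{equation}
A frequency $\vartheta$ attaining the first minimum in \eqref{eq:lambda} has $|\vartheta|\le\lambda$ and $b(\vartheta)/|\vartheta|\le\alpha\lambda^3$. By \eqref{eq:M},
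\begin{equation}\label{eq:high}
b(\theta)\le C_0\alpha\lambda^3|\theta|\qquad\text{for }|\theta|\ge C_0\lambda.
\end{equation}
We work on images of mean zero, write $\norm\cdot=\norm\cdot_2$, and rescale:
\[
A=\Delta_z/\lambda^2,\qquad B=K^*K/(\alpha\lambda^4),\qquad\Gamma=\Lambda/\lambda.
\]
Let $\Pi_0$ and $\Pi$ be the Fourier projections onto $|\theta|<\lambda$ and $|\theta|<C_0\lambda$, and let $Q=I-\Pi$. By \eqref{eq:low} and \eqref{eq:high}, $B\ge\Gamma$ on the range of $\Pi_0$ and $B\le C_0\Gamma$ on the range of $Q$. By \eqref{eq:form}, $\norm{A^{1/2}u}\asymp\norm{\Gamma u}$, and therefore
\begin{equation}\label{eq:PA}
\norm{\Pi A^{1/2}}=\norm{A^{1/2}\Pi}\le C.
\end{equation}
We claim that the solution of $(B+A^2)w=f$ satisfies
\begin{equation}\label{eq:reg}
\norm{\Gamma w}+\norm{A^{3/2}w}+\norm{A^2w}+\norm{Bw}\le C\norm f.
\end{equation}

\emph{Step 1: the energy controls the gradient.} Put $\mathcal E(u)^2=\ip{Bu}u+\norm{Au}^2$. We have
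\[
c\norm{\Gamma u}^2\le\ip{Au}{\Pi_0u}+\ip{Au}{(I-\Pi_0)u}\le C\norm{\Gamma u}\,\norm{\Gamma\Pi_0u}+\norm{Au}\,\norm{\Gamma u}.
\]
Since $\Gamma^2\le\Gamma\le B$ on the range of $\Pi_0$, it follows that $\norm{\Gamma u}\le C\mathcal E(u)$.

\emph{Step 2: lifting the low frequencies.} Let $u=B^{-1}\Pi_0f$, with the inverse taken on the range of $\Pi_0$. Then $\norm{\Gamma u}\le\norm f$. Let $\tilde u$ minimize $\ip{A\tilde u}{\tilde u}$ subject to $\Pi\tilde u=u$. Comparison with $u$ gives $\norm{A^{1/2}\tilde u}\le C\norm f$, and the optimality condition is $QA\tilde u=0$. Thus $A\tilde u=\Pi A^{1/2}A^{1/2}\tilde u$, and \eqref{eq:PA} gives
\[
\norm{\Gamma\tilde u}+\norm{A\tilde u}\le C\norm f.
\]

\emph{Step 3: the remainder.} Since $B\tilde u=\Pi_0f+BQ\tilde u$, the difference $r=w-\tilde u$ solves
\[
(B+A^2)r=(I-\Pi_0)f-BQ\tilde u-A^2\tilde u.
\]
Testing with $r$ and using Steps 1 and 2, we obtain
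\[
\mathcal E(r)^2\le\norm f\,\norm{\Gamma r}+\norm{\Gamma\tilde u}\,\norm{\Gamma r}+\norm{A\tilde u}\,\norm{Ar}\le C\norm f\,\mathcal E(r).
\]
Hence $\norm{\Gamma w}+\norm{Aw}\le C\norm f$.

\emph{Step 4: higher powers.} The equation gives $\norm{QA^2w}\le\norm f+C_0\norm{\Gamma w}\le C\norm f$. By \eqref{eq:PA} and Cauchy--Schwarz,
\[
\norm{\Pi A^2w}\le C\norm{A^{3/2}w}\le C\norm{Aw}^{1/2}\norm{A^2w}^{1/2}.
\]
Young's inequality now gives $\norm{A^2w}\le C\norm f$. This also bounds $A^{3/2}w$ and $Bw=f-A^2w$, and proves \eqref{eq:reg}.

\emph{Step 5: the error.} Constants are reproduced exactly. For the mean-zero part of $\gt$, still denoted by $\gt$, estimate \eqref{eq:reg} yields
\begin{align*}
|\ip{\gt-SK^*K\gt}f|=|\ip{\gt}{A^2w}|
&\le\norm{A^{1/2}\Pi_0\gt}\,\norm{A^{3/2}w}+\norm{(I-\Pi_0)\gt}\,\norm{A^2w}\\
&\le C\norm{\min\{1,\Gamma\}\gt}\,\norm f.
\end{align*}
For the noise we use $Sf=w/(\alpha\lambda^4)$ and split at the frequency $\lambda$:
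\[
\norm{KSf}_Y^2=\frac{\ip{Bw}w}{\alpha\lambda^4}\le\frac{\norm{Bw}^2}\mu+\frac{\norm{Bw}\,\norm{\Gamma w}}{\alpha\lambda^4}\le\frac{C\norm f^2}\mu.
\]
Also $\norm{KS\one}_Y^2=1/b(0)\le1/\mu$. Therefore $\norm{SK^*}=\norm{KS}\le C/\sqrt\mu$.
\end{proof}

\subsection{Necessity of the symbol condition}

To prove necessity, we use a modulated checkerboard as the reference image. Its graph couples two prescribed frequencies.

\begin{proposition}\label{prop:nec}
There are $c,C>0$, depending only on $R,\sigma,B_{\rm c}$, with the following property. Let $M\ge1$, and suppose that $\norm{SK^*K\phi_\theta}_2\le M$ for all $\theta\in\Theta$, all $\alpha>0$ and all grayscale $z$. If $\theta,\vartheta\in\Theta$ satisfy
\[
0<CM|\vartheta|\le|\theta|\le c,\qquad|\theta\cdot\vartheta|\ge\tfrac14|\theta||\vartheta|,
\]
then $b(\theta)/|\theta|\le CM^2\,b(\vartheta)/|\vartheta|$.
\end{proposition}

\begin{proof}
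We may assume $b(\theta)>0$ and $4|\vartheta|\le|\theta|\le1$. Put $\zeta=\theta-\vartheta$ and $\theta'=\vartheta-\zeta$. Then $\vartheta,\theta,\theta'$ are distinct points of $\Theta$ of modulus at most $2|\zeta|$, and $|\theta'|\asymp|\zeta|\asymp|\theta|$. For $0<\epsilon\le a$, consider the grayscale image
\[
z(i)=\tfrac12+(-1)^{i_1+i_2}\bigl(a+\epsilon\cos(\zeta\cdot i)\bigr).
\]
The contrast cap is inactive. Let $E'=\{e\in E:e_1+e_2\text{ odd}\}$. The edge $(i,i+e)$ has weight $W_e(\zeta\cdot i)$, where
\[
W_e(t)=\begin{cases}
g\bigl(2a+\epsilon\cos t+\epsilon\cos(t+\zeta\cdot e)\bigr),&e\in E',\\
g\bigl(\epsilon\cos t-\epsilon\cos(t+\zeta\cdot e)\bigr),&e\notin E'.
\end{cases}
\]
Taylor's formula gives $W_e=W_e^0+\epsilon W_e^1+\epsilon^2W_e^2$. Here $W_e^0$ is a positive constant, and $W_e^2$ is bounded in $C^5$ uniformly in $\epsilon$ and $\zeta$. The linear term vanishes for $e\notin E'$, and otherwise
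\[
W^1_e(t)=g'(2a)\bigl(\cos t+\cos(t+\zeta\cdot e)\bigr).
\]
Accordingly, $A:=\Delta_z=A_0+\epsilon A_1+\epsilon^2A_2$. For $\gamma\in(2\pi/n)\Z^2$, the second formula in \eqref{eq:lap} gives
\begin{equation}\label{eq:modes}
A_l\phi_\gamma=\frac12\sum_{k\in\Z}\sum_{e\in E}\widehat{W^l_e}(k)\bigl(\mathrm e^{\ii\gamma\cdot e}-1\bigr)\bigl(\mathrm e^{-\ii(\gamma+k\zeta)\cdot e}-1\bigr)\phi_{\gamma+k\zeta}.
\end{equation}
In particular, $A_0$ is a multiplier with symbol $p(\gamma)\asymp|\gamma|^2$ on $\Theta$. The product of the two brackets in \eqref{eq:modes} is $O(|\gamma||\gamma+k\zeta|)$, and $\sum_k(1+|k|)^3|\widehat{W_e^l}(k)|\le C$. Applying \eqref{eq:modes} twice therefore gives
\begin{equation}\label{eq:twice}
\norm{A_{l'}A_l\phi_\gamma}_2\le C|\gamma||\theta|^3\qquad\text{for }|\gamma|\le2|\zeta|,\quad l,l'\in\{0,1,2\}.
\end{equation}
Moreover, $A_1\phi_\vartheta=m\phi_\theta+m'\phi_{\theta'}$, where $|m|+|m'|\le C|\vartheta||\theta|$ and
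\[
m=2g'(2a)\sum_{e\in E'}\cos\frac{\zeta\cdot e}2\,\sin\frac{\vartheta\cdot e}2\,\sin\frac{\theta\cdot e}2
=\frac{g'(2a)}2\Bigl(\sum_{e\in E'}e_1^2\Bigr)\vartheta\cdot\theta+O(|\vartheta||\theta|^3).
\]
The last step uses the symmetries of $E'$. By the angle condition, $|m|\ge c|\vartheta||\theta|$ when $|\theta|$ is small.

Choose $\alpha=b(\theta)/p(\theta)^2$ and let $x=SK^*K\phi_\theta$, so that $\norm x_2\le M$. Testing the equation for $x$ with $\phi_\gamma$ gives
\begin{equation}\label{eq:test}
\bigl(b(\gamma)+\alpha p(\gamma)^2\bigr)\hat x(\gamma)=b(\theta)\ip{\phi_\theta}{\phi_\gamma}-\alpha\ip x{(A^2-A_0^2)\phi_\gamma}.
\end{equation}
For $\gamma=\theta$ and $\gamma=\theta'$, this identity and \eqref{eq:twice} show that
\[
|\hat x(\theta)-\tfrac12|+|\hat x(\theta')|\le C\epsilon M.
\]
By \eqref{eq:twice} again, up to an error of norm $O(\epsilon^2|\vartheta||\theta|^3)$,
\[
(A^2-A_0^2)\phi_\vartheta=\epsilon m\bigl(p(\theta)+p(\vartheta)\bigr)\phi_\theta+\epsilon m'\bigl(p(\theta')+p(\vartheta)\bigr)\phi_{\theta'}.
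\]
Hence $|\ip x{(A^2-A_0^2)\phi_\vartheta}|\ge(c-C\epsilon M)\,\epsilon|\vartheta||\theta|^3$. Take $\epsilon$ to be a small constant multiple of $1/M$. Then \eqref{eq:test} with $\gamma=\vartheta$ gives
\[
\frac cM\,\alpha|\vartheta||\theta|^3\le M\bigl(b(\vartheta)+C\alpha|\vartheta|^4\bigr).
\]
The last term is absorbed on the left once $|\theta|/|\vartheta|$ exceeds a large multiple of $M$. Since $\alpha\asymp b(\theta)/|\theta|^4$, the claim follows.
\end{proof}

\subsection{Proof of the characterization and examples}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
\emph{(a) implies (b) and (c).} By Definition~\ref{def:disc}, every $b_N$ satisfies \eqref{eq:M} with constant $L^2C_0$. Proposition~\ref{prop:suff} gives (b).

Since $\beta$ has infinite support, \eqref{eq:M} forces $\beta>0$ everywhere. For $\alpha=N^2\tau$,
\[
n\lambda=\min_{2\pi\xi/n\in\Theta\setminus\{0\}}\max\Bigl\{2\pi|\xi|,\Bigl(\frac{b_N(2\pi\xi/n)}{2\pi\tau|\xi|}\Bigr)^{1/3}\Bigr\}\to\infty
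\qquad\text{as }(1/N,\tau)\to0.
\]
Also $\mu\ge\min\{\tau,\beta(0)/L\}$ by \eqref{eq:low} and $\lambda\ge2\pi/n$, so $\delta/\sqrt\mu\to0$. For $F\in C_c^\infty((0,1)^2)$ we have $\norm{\Lambda F_N}_2\le C_F/n$, and thus
\[
\norm{\min\{1,\Lambda/\lambda\}f_N}_2\le\norm{f-F}_{L^2}+C_F/(n\lambda).
\]
Proposition~\ref{prop:suff} and density prove (c).

\emph{(c) implies (b).} Fix $f$ and let $x=T^2_{N^2\tau,z}(Kf_N)$, which has the same mean as $f_N$. By (c), there are $N_f,\tau_f>0$ such that these images are uniformly bounded for $N\ge N_f$ and $\tau\le\tau_f$. Comparison with $f_N$ and with $0$ in \eqref{eq:step} gives
\[
N\norm{\Delta_zx}_2\le C\min\{N,\tau^{-1/2}\}\norm f_{L^2}.
\]
So Lemma~\ref{lem:poinc} bounds $x$ uniformly in the remaining cases. The uniform boundedness principle gives $\norm x_2\le C\norm f_{L^2}$ for all $f,N,\tau,z$. Taking $f$ constant on each pixel proves (b).

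\emph{(b) implies (a).} The real and imaginary parts of $\phi_\theta$ have the form $2u-\one$ with $u$ grayscale. Hence Proposition~\ref{prop:nec} applies with one $M$ for all $N$. Taking $N$ large, we obtain \eqref{eq:M}, with some constant $C_1$, for all pairs that also satisfy $|\xi\cdot\eta|\ge\frac14|\xi||\eta|$.

Now let $|\xi|\ge C_1(C_1+2)|\eta|>0$, with no angle condition. Among the directions $(1,0)$, $(0,1)$, $(1,1)$, $(1,-1)$, at most one violates the angle condition with $\xi$, and at most one violates it with $\eta$. Choose an integer multiple $\xi'$ of a remaining direction with $C_1|\eta|\le|\xi'|\le(C_1+2)|\eta|$. The inequalities for $(\xi,\xi')$ and $(\xi',\eta)$ give \eqref{eq:M} with $C_0=C_1(C_1+2)$.
\end{proof}

\begin{remark}\label{rem:JC}
Insert $u(i)=\cos(2\pi\xi\cdot i/n)$ and a constant $z$ in \eqref{eq:JC}, and let $N\to\infty$. This gives $\beta(\xi)\ge1/(LC_J^2)$ for every $\xi$, so \eqref{eq:JC} forces the continuum problem to be well posed. In contrast, \eqref{eq:M} holds for every Gaussian $\beta(\xi)=\exp(-\xi\cdot\Sigma\xi)$ with $\Sigma$ positive definite. It also holds for $\beta(\xi)\asymp(1+|\xi|)^{-2r}$ with $r\ge0$. The case $r=1/2$ is the smoothing order of full-angle CT with unfiltered $L^2$ data.
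\end{remark}

\begin{remark}
Condition \eqref{eq:M} fails if $\beta$ has a zero, but a zero is not needed. Write $\sinc t=\sin(\pi t)/(\pi t)$. The pairs $\eta=(k,0)$, $\xi=(0,\lceil C_0\rceil k)$, with $k\to\infty$, violate \eqref{eq:M} for the motion blur $\beta=\sinc^2(\ell\xi_1)$ of any length $\ell>0$. They also violate it for $\beta=(1+\xi_1^4+\xi_2^2)^{-1}$.

For out-of-focus blur, $\beta=|\xi|^{-2}J_1(\ell|\xi|)^2$, where $J_1$ is the Bessel function. Thus
\[
|\xi|^3\beta(\xi)=\frac2{\pi\ell}\cos^2\bigl(\ell|\xi|-\tfrac{3\pi}4\bigr)+o(1).
\]
The gaps between the moduli of lattice points tend to zero. We can therefore let $|\eta|\to\infty$ with $|\eta|^3\beta(\eta)\to0$, and choose $C_0|\eta|\le|\xi|\le2C_0|\eta|$ with $|\xi|^3\beta(\xi)\ge c$. So \eqref{eq:M} fails for every blur radius.
\end{remark}

\section{Single iteration step with the exact graph}\label{sec:ghost}

The reference image in Proposition~\ref{prop:nec} differs from the ground truth. We now take the two equal and allow all $q\in[1,2]$. The operator $K$ need not be translation invariant. Define
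\[
s(i)=(-1)^{i_1},\qquad E_{\rm o}=\{e\in E:e_1\text{ odd}\},\qquad L_{\rm o}=-\sum_{e\in E_{\rm o}}D_e=\frac12\sum_{e\in E_{\rm o}}D_e^*D_e,
\]
and $\kappa(t)=2|E_{\rm o}|\,g(2t)$. We measure smoothness by
\[
[u]:=\max_{e\in E}\max\bigl\{\norm u_\infty,\ n\norm{D_eu}_\infty,\ N\norm{D_e^*D_eu}_\infty\bigr\}.
\]

\begin{hypothesis}[Visible stripes and a smooth ghost]\label{hyp}
There is $H\ge1$ such that the following hold for all large $N$.
\begin{enumerate}[(i)]
\item $\norm{K\one}_Y\ge1/H$, and $H^{-1}|\ip us|\le\norm{Ku}_Y\le H\norm u_2$ for all $u\in X$.
\item There is $v=v_N\in X$ with $[v]\le H$ and $N\ip{L_{\rm o}v}v\ge1/H$, such that $\varepsilon_N:=N\norm{Kv}_Y\to0$.
\end{enumerate}
\end{hypothesis}

The next lemma allows a slightly perturbed reference image, which is needed in Section~\ref{sec:iter}.

\begin{lemma}\label{lem:ghost}
Assume Hypothesis~\ref{hyp}. There are $\rho\in(0,1/(8H)]$, $c_0\in(0,1]$ and $N_0$ with the following property. Let $N\ge N_0$, $0<\alpha\le c_0$ and $(\delta+\varepsilon_N)^2\le c_0\alpha$. Let
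\[
\gt=\tfrac12+as+\rho'v,\qquad z=\tfrac12+a's+\rho u,
\]
where $|\rho'|\le\rho$, $a'\in[a/2,a]$ and $[u-v]\le n^{-1/4}$. Then $\norm x_1\ge cN$ for every $q\in[1,2]$ and every $x\in T^q_{\alpha,z}(y^\delta)$.
\end{lemma}

\begin{proof}
For large $N$, we have $[u]\le2H$ and $N\ip{L_{\rm o}u}v\ge1/(2H)$, and the contrast cap is inactive. Put $\kappa=\kappa(a')\asymp1$. Taylor's formula gives, uniformly on $P$,
\begin{equation}\label{eq:Ds}
\Delta_zs=2s\sum_{e\in E_{\rm o}}g(2a'-\rho sD_eu)=\kappa s+2\rho g'(2a')L_{\rm o}u+O(\rho^2/N).
\end{equation}
In particular, $\norm{\Delta_zs-\kappa s}_\infty\le C/N$. The weights of $z$ differ by $O(1/n)$ from those of $\frac12+a's$, which do not depend on the pixel. Since $[v]\le H$, this gives $\norm{N\Delta_zv}_\infty\le C$.

We have $g'(2a')\le-c$ and $N|\ip vs|\le H\varepsilon_N\le Hc_0$. By \eqref{eq:Ds},
\[
\ip{N\Delta_zv}s=N\ip v{\Delta_zs}\le Cc_0-c\rho+C\rho^2.
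\]
Fix $\rho$ small. For all sufficiently small $c_0$, the right side is at most $-c_1$, where $c_1>0$ does not depend on $c_0$.

Consider the competitor $x^*=\gt+tNv$, with $0<t\le1$. Then $\Delta_zx^*=a\kappa s+tN\Delta_zv+O(1/N)$, so
\[
\norm{\Delta_zx^*}_2^2\le(a\kappa)^2-2a\kappa c_1t+Ct^2+C/N.
\]
Fix $t$ small and take $N$ large. We obtain $c_2>0$, independent of $c_0$, with
\[
\norm{\Delta_zx^*}_q\le\norm{\Delta_zx^*}_2\le a\kappa-3c_2,\qquad\norm{Kx^*-y^\delta}_Y^2\le(\delta+\varepsilon_N)^2\le c_0\alpha.
\]
Comparing a minimizer $x$ with $x^*$ gives
\[
\norm{\Delta_zx}_q\le a\kappa-3c_2+\sqrt{c_0},\qquad\norm{K(x-\gt)}_Y\le C\sqrt\alpha\le C\sqrt{c_0}.
\]
The second bound and Hypothesis~\ref{hyp}(i) imply $\ip xs\ge a-C\sqrt{c_0}$. For $c_0$ small enough, it follows that
\[
a\kappa-2c_2\ge\norm{\Delta_zx}_q\ge\ip x{\Delta_zs}\ge\kappa\ip xs-\frac CN\norm x_1\ge a\kappa-c_2-\frac CN\norm x_1.
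\]
Hence $\norm x_1\ge c_2N/C$.
\end{proof}

\begin{theorem}\label{thm:ghost}
Assume Hypothesis~\ref{hyp}, and take $\rho,c_0$ from Lemma~\ref{lem:ghost}. For all large $N$ and all $q\in[1,2]$, the following hold.
\begin{enumerate}[(i)]
\item The best constant in \eqref{eq:JC} at level $N$ lies between $cN$ and $CN$.
\item The image $\gt=\frac12+as+\rho v$ is grayscale. If $0<\alpha\le c_0$ and $(\delta+\varepsilon_N)^2\le c_0\alpha$, then
\[
cN\le\norm x_1\le\norm x_2\le CN\qquad\text{for every }x\in T^q_{\alpha,\gt}(y^\delta).
\]
\end{enumerate}
In particular, (ii) applies to exact data for each fixed $\alpha\in(0,c_0]$, once $N$ is large enough.
\end{theorem}

\begin{proof}
Both upper bounds follow from Proposition~\ref{prop:upper}. The lower bound in (ii) is Lemma~\ref{lem:ghost} with $u=v$, $a'=a$ and $\rho'=\rho$. For (i), test \eqref{eq:JC} with $u=v$ and a constant $z$. We have $\norm{Kv}_Y+\norm{\Delta_zv}_q\le C/N$, whereas $1/H\le N\ip{L_{\rm o}v}v\le C\norm v_2$.
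\end{proof}

\section{Lower bounds for the three iterative schemes}\label{sec:iter}

To follow the graph through many updates, we use a periodic model of sparse-angle CT. Fix a finite set $\mathcal D\subset\Z^2\setminus\{0\}$ containing $(0,1)$. Let $Y$ be the Hilbert sum $X^{\mathcal D}$, and define
\begin{equation}\label{eq:perCT}
Ku=\Bigl(\frac1n\sum_{k=0}^{n-1}u(\cdot+kd)\Bigr)_{d\in\mathcal D}.
\end{equation}
Then $K^*K$ has the integer-valued symbol $b(\theta)=\#\{d\in\mathcal D:\theta\cdot d\in2\pi\Z\}$, and $b(0),b(\pi,0)\ge1$. Fix $\eta\in\Z^2$ with $\eta_1\ne0$ and $\eta\cdot d\ne0$ for all $d\in\mathcal D$. Set $\vartheta=2\pi\eta/n$ and $v(i)=\cos(\vartheta\cdot i)$. For large $n$ we have $Kv=0$, and Hypothesis~\ref{hyp} holds with $\varepsilon_N=0$.

\begin{theorem}\label{thm:iter}
Let $q=2$ and let $K$ be given by \eqref{eq:perCT}. There are $\alpha_*,c,C,N_0>0$ with the following property. For every $N\ge N_0$, every sequence $(\alpha_j)\subset(0,\alpha_*]$ and every $J\ge1$, there is a grayscale image
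\[
\gt=\tfrac12+as+t_0v,\qquad0<t_0\le(cN)^{1-J},
\]
such that, with exact data $y=K\gt$:
\begin{enumerate}[(i)]
\item the standard scheme started at $x_0=\gt$ satisfies $cN\le\norm{x_J}_2\le CN$;
\item the mixed scheme that switches after these $J$ steps satisfies $cN\le\norm{x_j}_2\le CN$ for all $j\ge J$, for any initial reference image of the error phase;
\item if $J=1$, the error-equation scheme started at $x_0=0$, with the exact error $h_0=\gt$ as reference, satisfies the same bounds for all $j\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We show that each graph update multiplies a small ghost component by a factor of order $N$. We then choose $t_0$ so that Lemma~\ref{lem:ghost} applies at step $J$.

\emph{Step 1: the orbit without a ghost.} Set $a_0=a$ and
\[
\kappa_j=\kappa(a_{j-1}),\qquad a_j=\frac{a\,b(\pi,0)}{b(\pi,0)+\alpha_j\kappa_j^2}.
\]
For small $\alpha_*$, all $a_j$ lie in $[a/2,a]$. At step $j$, let $A_0$ be the Laplacian built from $\frac12+a_{j-1}s$. It is a multiplier with symbol $p(\theta)\asymp|\theta|^2$, and $A_0s=\kappa_js$. Hence
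\[
(K^*K+\alpha_jA_0^2)(\tfrac12+a_js)=K^*y.
\]
Write the standard iterates as $x_j=\frac12+a_js+u_j$. Each $u_j$ has mean zero, and $u_0=t_0v$. With $F=\Delta_{x_{j-1}}-A_0$ and $G=\alpha_j(K^*K+\alpha_jA_0^2)^{-1}$, the equation for $x_j$ becomes
\begin{equation}\label{eq:uj}
u_j=-G(A_0F+FA_0+F^2)(a_js+u_j).
\end{equation}

\emph{Step 2: linearization.} Define
\[
\norm u_{\cA}=\sum_{\theta\in\Theta}|\hat u(\theta)|,\qquad\norm u_{\cW}=\sum_{\theta\in\Theta}N|\theta|^2|\hat u(\theta)|.
\]
The first norm is submultiplicative, $\norm s_{\cA}=1$, and $D_e$ and $A_0$ are bounded for it. Nonzero frequencies have modulus at least $2\pi/n$, and the symbol of $G$ there is at most $C|\theta|^{-4}$. Thus, for $u$ of mean zero and arbitrary $w$,
\begin{equation}\label{eq:W}
[u]\le C\norm u_{\cW},\qquad\norm{D_eu}_{\cA}\le\frac Cn\norm u_{\cW},\qquad\norm{GD_e^*w}_{\cW}\le Cn^3\norm w_{\cA}.
\end{equation}
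Put $U_j=\norm{u_j}_{\cW}$ and suppose that $U_{j-1}\le1$. We have $F=\frac12\sum_eD_e^*f_eD_e$, where $f_e$ acts by multiplication and
\[
f_e=\begin{cases}
g(2a_{j-1}-sD_eu_{j-1})-g(2a_{j-1}),&e\in E_{\rm o},\\
g(D_eu_{j-1})-1,&e\notin E_{\rm o}.
\end{cases}
\]
For large $n$ the cap is inactive, so the Gaussian can be expanded in a power series. The linear part of $f_e$ is $-g'(2a_{j-1})sD_eu_{j-1}$ for $e\in E_{\rm o}$, and zero otherwise. In the norm $\norm\cdot_{\cA}$, the linear part is $O(U_{j-1}/n)$ and the remainder is $O(U_{j-1}^2/N)$. Split $F=F_1+F_2$ accordingly. Since $D_es=-2s$ for $e\in E_{\rm o}$, we get $F_1s=2g'(2a_{j-1})L_{\rm o}u_{j-1}$. Thus \eqref{eq:uj} reads $u_j=\mathcal L_ju_{j-1}-Gw$, where
\begin{align*}
\mathcal L_j&=-2a_jg'(2a_{j-1})\,G(A_0+\kappa_j)L_{\rm o},\\
w&=a_j(A_0+\kappa_j)F_2s+a_jF^2s+(A_0F+FA_0+F^2)u_j.
\end{align*}
As $A_0$ commutes with $D_e^*$, each term of $w$ has the form $\sum_eD_e^*w_e$ with $\norm{w_e}_{\cA}\le CU_{j-1}(U_{j-1}+U_j)/N$. By \eqref{eq:W},
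\begin{equation}\label{eq:lin}
\norm{u_j-\mathcal L_ju_{j-1}}_{\cW}\le C_1nU_{j-1}(U_{j-1}+U_j).
\end{equation}
The operator $\mathcal L_j$ is a multiplier that does not depend on $t_0$. On nonzero frequencies, its symbol has modulus at most $C|\theta|^{-2}\le CN$. Since $b(\vartheta)=0$, $\eta_1\ne0$ and $g'(2a_{j-1})\le-c$,
\[
\mathcal L_jv=\ell_jv\qquad\text{with }\ell_j\ge cN.
\]
If $C_1nU_{j-1}\le\frac12$, then \eqref{eq:lin} first gives $U_j\le CNU_{j-1}$, and then
\begin{equation}\label{eq:quad}
\norm{u_j-\mathcal L_ju_{j-1}}_{\cW}\le Cn^3U_{j-1}^2.
\end{equation}

\emph{Step 3: the standard scheme.} Take $\rho$ from Lemma~\ref{lem:ghost}. Define $t_{J-1}=\rho$, and $t_{j-1}=t_j/\ell_j$ for $1\le j\le J-1$. For large $N$, all $t_j$ lie in $(0,\rho]$, and $t_0\le(cN)^{1-J}$. We claim that
\begin{equation}\label{eq:ind}
\norm{u_j-t_jv}_{\cW}\le n^{-1/2}t_j^2\qquad\text{for }0\le j\le J-1.
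\end{equation}
This holds for $j=0$. If it holds for $j-1$, then $U_{j-1}\le Ct_{j-1}\le C/N$. So \eqref{eq:quad} applies for large $N$, and
\[
\norm{u_j-t_jv}_{\cW}\le CNn^{-1/2}t_{j-1}^2+Cn^3t_{j-1}^2\le\frac Cn\,t_j^2\le n^{-1/2}t_j^2.
\]
The required lower bound on $N$ does not depend on $j$ or $J$. This proves \eqref{eq:ind}.

By \eqref{eq:W} and \eqref{eq:ind}, the image $u=u_{J-1}/\rho$ satisfies $[u-v]\le n^{-1/4}$ for large $N$. Take $\alpha_*\le c_0$. Lemma~\ref{lem:ghost} with $z=x_{J-1}$ and $\rho'=t_0$ gives $\norm{x_J}_2\ge c_*N$, where $c_*>0$ is unchanged if $\alpha_*$ is decreased. Proposition~\ref{prop:upper} gives the upper bound in (i).

\emph{Step 4: the error phase.} Let $r_j=y-Kx_j$. Comparing $x_J$ with $\gt$ gives $\norm{r_J}_Y\le C\sqrt{\alpha_*}$. The nonzero values of $b$ are at least $1$, so $r_j=Kw_j$ for some $w_j$ with $\norm{w_j}_2\le\norm{r_j}_Y$. For $j\ge J$, let $z$ be the reference image used to compute $h_{j+1}$ in \eqref{eq:err}. Comparison with $w_j$ gives
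\[
\norm{r_{j+1}}_Y^2+\alpha_{j+1}\norm{\Delta_zh_{j+1}}_2^2\le C\alpha_{j+1}\norm{r_j}_Y^2.
\]
For small $\alpha_*$, it follows that $\norm{r_{j+1}}_Y\le\frac12\norm{r_j}_Y$. Since $Kh_{j+1}=r_j-r_{j+1}$, estimate \eqref{eq:upper} gives $\norm{h_{j+1}}_2\le CN\norm{r_j}_Y$. After decreasing $\alpha_*$ once more,
\[
\sum_{j\ge J}\norm{h_{j+1}}_2\le CN\sqrt{\alpha_*}\le\tfrac12c_*N.
\]
This proves (ii). In (iii), the first iterate is $T^2_{\alpha_1,\gt}(y)$, so the claim is the case $J=1$ of (ii).
\end{proof}

\begin{remark}
The data do not depend on $t_0$. We may therefore regard $\frac12+as$ as a fixed ground truth, and $x_0$ as an initial guess with error at most $(cN)^{1-J}$. For any a priori stopping rule $J(\delta)\to\infty$, this gives initial guesses that converge to the ground truth, while all stopped standard iterates have norm of order $N$. Hence the bound independent of $N$ in \cite[Theorem 5.2]{ABBDM} does not extend to the operator \eqref{eq:perCT}. By (ii) and (iii), the uniform bound on the iterates assumed in \cite[Section 6]{ABBDM} can fail for it as well.
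\end{remark}

\section*{Conclusions}

For the quadratic penalty and the convolutions of Definition~\ref{def:disc}, condition \eqref{eq:M} describes exactly how far estimates uniform in the discretization and in the reference image can be extended. For sparse-angle CT, the elementary bound of order $N$ is sharp for every $q\in[1,2]$, even with the graph of the ground truth. In the periodic quadratic model, it remains sharp for all three schemes. These lower bounds are asymptotic worst-case statements for fixed graph parameters and unconstrained minimization, so they do not conflict with the experiments in \cite{ABBDM}. We have not characterized uniform stability for $q<2$.

\appendix
\section{The ghost assumption for sparse-angle CT}\label{app}

Let $\iota u$ equal $u(i)$ on $(i+[0,1)^2)/n$ for $i\in\{0,\dots,n-1\}^2$, and vanish outside the unit square. For a unit vector $\nu$, let $\mathcal R_\nu f(t)=\int_\R f(t\nu+t'\nu^\perp)\,dt'$ be the ordinary Radon projection. The graph remains periodic.

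\begin{proposition}\label{prop:radon}
Let $\mathcal V$ be a finite set of unit vectors containing $(1,0)$. Then the operator $Ku=(\mathcal R_\nu\iota u)_{\nu\in\mathcal V}$, with $Y=L^2(\R)^{\mathcal V}$, satisfies Hypothesis~\ref{hyp}.
\end{proposition}

\begin{proof}
The upper bound in (i) follows from Cauchy--Schwarz. The function $\mathcal R_{(1,0)}\iota u$ is the step function of the column means of $u$. Hence $|\ip us|\le\norm{Ku}_Y$ and $\norm{K\one}_Y\ge1$.

For (ii), choose a nonzero real $\varphi\in C_c^\infty((0,1)^2)$ and put
\[
V=\prod_{\nu\in\mathcal V}(\nu^\perp\cdot\nabla)\varphi,\qquad v(i)=V(i/n).
\]
Use the Fourier transform with kernel $\exp(-2\pi\ii\,\xi\cdot x)$. Then $\widehat V$ vanishes on every line $\R\nu$ with $\nu\in\mathcal V$, and $V\ne0$ because $\widehat\varphi$ is analytic. Clearly $[v]\le C$, and
\[
N\ip{L_{\rm o}v}v\ge N\norm{D_{(1,0)}v}_2^2\to\norm{\partial_1V}_{L^2}^2>0.
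\]
It remains to prove that $\norm{\mathcal R_\nu\iota v}_{L^2}=o(1/N)$ for each $\nu\in\mathcal V$.

If $\nu$ is parallel to an axis, the values of $\mathcal R_\nu\iota v$ are Riemann sums of smooth compactly supported functions with integral zero. They are uniformly $O(n^{-3})$.

Otherwise, both coordinates of $\nu$ are nonzero. By the Fourier slice theorem, we must bound the $L^2$ norm of $\widehat{\iota v}$ on the line $\R\nu$. Poisson summation gives
\[
|\widehat{\iota v}(\xi)|\le|\sinc(\xi_1/n)\sinc(\xi_2/n)|\sum_{k\in\Z^2}|\widehat V(\xi-nk)|.
\]
For $\xi\in\R\nu$, the terms with $k\in\R\nu$ vanish, including $k=0$. For any other $k$, put $w=\xi-nk$. We claim that
\[
|\sinc(\xi_l/n)|\le\frac{C|w|}{n|k|},\qquad l=1,2.
\]
If $|w|>n|k|/2$, this follows from $|\sinc|\le1$. If not, then $|\xi_l|\ge cn|k|$ and $|\sin(\pi\xi_l/n)|\le\pi|w|/n$, which proves the claim.

The $k$-th term is thus at most $C|w|^2|\widehat V(w)|/(N|k|^2)$. Since $\widehat V$ decays rapidly and $|w|\ge n\dist(k,\R\nu)$, integration along the line gives
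\[
N\norm{\mathcal R_\nu\iota v}_{L^2}\le C\sum_{k\in\Z^2\setminus\R\nu}\frac1{|k|^2\bigl(1+n\dist(k,\R\nu)\bigr)}.
\]
For $n=1$, the series converges by comparison with $\iint_{\R^2}(1+t^2+t'^2)^{-1}(1+|t'|)^{-1}\,dt\,dt'$. Each term decreases to zero as $n\to\infty$, so dominated convergence completes the proof.
\end{proof}

\end{document}
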